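# Is it enough to insure the total loss? Aggregate contracts under Wasserstein ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker (DM) faces $n$ losses whose joint distribution lies in a $p$-Wasserstein ball, with $\ell^p$ transport cost, around the insurer's pricing model. She minimizes a worst-case distortion risk measure with a concave Lipschitz distortion function and pays an expected-value premium with a positive loading. We ask whether she loses anything by writing the indemnity on the total loss only. Suppose that the total has no atoms. For $p=1$, aggregation is costless for all preferences, loadings and radii if and only if the losses are stochastically increasing in their total. For $p>1$, the condition is that the total be independent of the deviations from the average loss. We then take i.i.d. losses with finite variance and $p$-th moment, and a radius on the central-limit scale. For $p=1$, the cost of aggregation is $o(\sqrt n)$. For $p>1$, it is of order $\sqrt n$ for every non-normal claim distribution and every positive radius up to the one at which the aggregate problem saturates. Asymptotically, this cost is at most the effect of dividing the radius by the $L^p$ norm of the Stein kernel of a standardized claim, and this constant is best possible.

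**Keywords:** Optimal insurance, aggregate loss, Wasserstein distance, Efron monotonicity, Stein kernel.

**JEL code:** D81, G22.

## 1 Introduction

The loss in an insurance model is usually a sum, taken over claims, locations or lines of business. A contract could depend on all the summands, but classical theory says that it need not. With a known distribution and an expected-value premium, a risk-averse decision maker (DM) does best with a single policy on the total (Raviv, 1979; Gollier and Schlesinger, 1995). This justifies working with a one-dimensional loss.

Much of the literature on distributionally robust insurance has kept that one-dimensional loss. Birghila and Pflug (2019) and Cai et al. (2024) study layer and stop-loss contracts under Wasserstein ambiguity. Boonen and Jiang (2025), our starting point, allow all incentive compatible indemnities and find the worst-case distribution in a $p$-Wasserstein ball for a convex distortion risk measure. Jiang et al. (2026) extend the analysis to Bregman–Wasserstein balls.

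Two other streams treat several risks. One designs reinsurance for multiple lines, for example under dependence uncertainty (Fadina et al., 2025) or by optimal transport methods (Acciaio et al., 2023). The other shows that a linear projection of a Wasserstein ball is a one-dimensional Wasserstein ball, which reduces robust portfolio problems to one dimension (Wu et al., 2022; Liu et al., 2026). The projection theorem evaluates a contract that is already written on the total. It does not say whether the DM should choose such a contract. To our knowledge, this question has not been considered.

We answer it in the model of Boonen and Jiang (2025), with the benchmark equal to the pricing measure, a Lipschitz distortion function and a positive loading. The contributions are threefold.

First, among benchmarks whose total has no atoms, we characterize those for which aggregation is always costless. For $p=1$, the condition is the monotonicity property of Efron (1965), which actuaries know from conditional mean risk sharing (Denuit and Dhaene, 2012). For $p>1$, independent losses pass the test only if they are normal with a common variance.

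Second, the central limit theorem does not rescue aggregation. For $p>1$ and non-normal i.i.d. losses with finite variance and $p$-th moment, its cost has the order of the standard deviation of the whole portfolio. This holds for every radius on that scale up to the saturation radius of the aggregate problem.

Third, in the same regime we bound the cost in terms of the Stein kernel, with the best possible constant. For $p=1$, the bound shows that the cost is asymptotically negligible.

Section 2 formulates the problem, and Section 3 states the main theorems. Section 4 gives explicit contracts and examples, and Section 5 concludes. Appendix A lists the classical results that we use, and Appendix B contains the proofs.

## 2 Risk measures and problem formulation

We write $x\wedge y$, $x\vee y$ and $x_+$ for the minimum, maximum and positive part. Monotonicity is meant in the weak sense, and vectors are ordered coordinatewise. For $\mathbf x\in\mathbb R^n$, let
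$$s(\mathbf x)=x_1+\dots+x_n,\qquad \mathbf x^\circ=\mathbf x-\frac{s(\mathbf x)}n\mathbf 1 .$$
A distribution $\nu$ on $\mathbb R$ has survival function $S_\nu$ and decreasing quantile function $q_\nu(t)=\inf\{x:S_\nu(x)\le t\}$. We use the same notation for random variables.

### 2.1 Distortion risk measures

Throughout, $g:[0,1]\to[0,1]$ is increasing, concave and $L$-Lipschitz, with $g(0)=0$ and $g(1)=1$. Its right derivative is $g'$. For integrable $Y$, let
$$\rho(Y)=\int_0^1q_Y(t)g'(t)\,dt .$$
A superscript indicates the underlying probability measure. The functional $\rho$ is coherent and comonotonic additive. For every $\sigma$-algebra $\mathcal G$ it satisfies
$$|\rho(Y)-\rho(Y')|\le L\,\mathbb E|Y-Y'|,\qquad \rho(Y)\ge\rho(\mathbb E[Y\mid\mathcal G])\ge\mathbb EY. \tag{2.1}$$
Examples are the mean, Tail Value-at-Risk and the convex GlueVaR (Belles-Sampera et al., 2014). The last has a concave piecewise linear $g$ through $(0,0)$, $(a,h)$, $(c,1)$ and $(1,1)$.

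### 2.2 Problem formulation

Fix $p\in[1,\infty)$. The losses are $\mathbf X=(X_1,\dots,X_n)$, with total $X=s(\mathbf X)$. The insurer prices with a distribution $\mathbb Q$ on $\mathbb R^n$ that has a finite $p$-th moment, and $\nu_0$ is the law of $X$ under $\mathbb Q$. An indemnity $I$ costs $\kappa\,\mathbb E^{\mathbb Q}[I(\mathbf X)]$, where $\kappa=1+\theta$ and $\theta>0$.

Incentive compatibility requires both parties' payments to increase in each loss. The admissible indemnities are therefore
$$\mathcal I_n=\{I:\mathbb R^n\to[0,\infty)\ :\ 0\le I(\mathbf y)-I(\mathbf x)\le s(\mathbf y)-s(\mathbf x)\text{ whenever }\mathbf x\le\mathbf y\}.$$
We call $I$ an *aggregate contract* if $I=i\circ s$ for some $i\in\mathcal I_1$.

We normalize the $\ell^p$ norm as
$$\|\mathbf z\|=n^{1-1/p}\Big(\sum_j|z_j|^p\Big)^{1/p}.$$
Then $|s(\mathbf z)|\le\|\mathbf z\|$. For $p>1$, equality holds exactly when $\mathbf z$ is a multiple of $\mathbf 1$. Let $W_p$ be the $p$-Wasserstein distance for this norm, and let $\mathcal P_r=\{P:W_p(P,\mathbb Q)\le r\}$. Centering the ball at $\mathbb Q$ separates the effect of ambiguity from that of a disagreement about the benchmark. Put
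$$J(I,P)=\rho^P(X-I(\mathbf X))+\kappa\,\mathbb E^{\mathbb Q}[I(\mathbf X)].$$

**Problem 1.** *Compare*
$$V(r)=\inf_{I\in\mathcal I_n}\sup_{P\in\mathcal P_r}J(I,P)\qquad\text{with}\qquad V^a(r)=\inf_{i\in\mathcal I_1}\sup_{P\in\mathcal P_r}J(i\circ s,P).$$

We call $V^a(r)-V(r)\ge0$ the *cost of aggregation*.

Real-valued losses are allowed in order to include normal benchmarks. If $\mathbb Q$ lives on $[0,\infty)^n$, neither value changes when $P$ is confined to that orthant and $I(\mathbf 0)=0$ is imposed. Indeed, replacing a perturbation $\mathbf Y$ of $\mathbf X$ by $\mathbf Y\vee\mathbf X$ raises the retained loss and lowers the transport cost. Moreover, on the orthant, subtracting $I(\mathbf 0)$ lowers $J$ by $\theta I(\mathbf 0)$, and a contract extends to $\mathbb R^n$ as $I(\mathbf x_+)$.

## 3 The cost of aggregation

### 3.1 When aggregate contracts are optimal

We begin with two preliminary lemmas.

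**Lemma 3.1.** *For every $r\ge0$ there is $P^*\in\mathcal P_r$ such that $\inf_{I\in\mathcal I_n}J(I,P^*)=V(r)$.*

For an aggregate contract, $J(i\circ s,P)$ depends on $P$ only through the law $\nu$ of the total. We denote it by $J_1(i,\nu)$. The next lemma combines the marginal indemnity calculation of Boonen and Jiang (2025) with the projection property (Wu et al., 2022, Proposition 1).

**Lemma 3.2.** *For $i\in\mathcal I_1$ and $\nu$ with finite mean,*
$$J_1(i,\nu)=\rho^\nu(X)+\theta\, i(-\infty)+\int_{\mathbb R}\big(\kappa S_{\nu_0}-g(S_\nu)\big)\,i'\,dx. \tag{3.1}$$
*The minimum over $i$ is*
$$\begin{aligned}\Lambda(\nu,\nu_0)&=\int_{\mathbb R}\big[g(S_\nu(x))\wedge\kappa S_{\nu_0}(x)-\mathbb 1_{\{x<0\}}\big]dx\\&=\int_0^1\big[q_\nu(t)\wedge q_{\nu_0}(g(t)/\kappa)\big]g'(t)\,dt.\end{aligned}\tag{3.2}$$
*Moreover, $V^a(r)=\max\{\Lambda(\nu,\nu_0):W_p(\nu,\nu_0)\le r\}$. With respect to $W_1$, the function $\Lambda$ is Lipschitz in both arguments and $V^a(r)$ is Lipschitz in $\nu_0$.*

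If $\nu_0$ lives on $[0,M]$, clipping $\nu$ to $[0,M]$ keeps it in the ball and does not lower $\Lambda$. Thus $V^a(r)$ is the value studied by Boonen and Jiang (2025), with $\mathbb B=\mathbb Q$ and $\epsilon=r^p$ in their notation.

We say that $\mathbf X$ is *stochastically increasing in $X$* if $\mathbb E^{\mathbb Q}[\phi(\mathbf X)\mid X]$ is almost surely an increasing function of $X$ for every bounded, continuous, increasing $\phi$.

**Theorem 3.1.** *Let $n\ge2$, and suppose that $\nu_0$ has no atoms. The following are equivalent.*

1. *$V(r)=V^a(r)$ for all $g$, all $\theta>0$ and all $r>0$.*
2. *$V(r)=V^a(r)$ for all convex GlueVaR preferences, all $\theta>0$ and all $r>0$.*
3. *In the case $p=1$: $\mathbf X$ is stochastically increasing in $X$. In the case $p>1$: $X$ and $\mathbf X^\circ$ are independent under $\mathbb Q$.*

To interpret the theorem, note that a worst-case model raises the total as cheaply as possible. If doing so produces a mix of losses that is unusual under $\mathbb Q$, the DM can move coverage towards that mix without raising the premium. For $p=1$, all upward moves are equally cheap, so there is much freedom to preserve the benchmark mix. For $p>1$, the only cheapest move adds the same amount to every loss.

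**Corollary 3.1.** *Let $X_1,\dots,X_n$, $n\ge2$, be independent under $\mathbb Q$, and suppose that their total has no atoms.*

*(a) If $p=1$ and all $X_j$ have log-concave densities, aggregation is costless for all $g,\theta,r$.*

*(b) If $p>1$, aggregation is costless for all $g,\theta,r$ if and only if the $X_j$ are normal with a common variance.*

### 3.2 Large portfolios

Since large totals are nearly normal, one might expect the cost of aggregation to become negligible as $n$ grows. Let $\mathbb Q=\mu^{\otimes n}$, where $\mu$ has mean $m$, variance $\sigma^2\in(0,\infty)$ and a finite $p$-th moment. Define
$$v_n(r)=\frac{V(r\sigma\sqrt n)-nm}{\sigma\sqrt n},\qquad v_n^a(r)=\frac{V^a(r\sigma\sqrt n)-nm}{\sigma\sqrt n}.$$
This radius allows each loss to be shifted by $r\sigma/\sqrt n$, so that ambiguity and diversifiable risk have comparable size. Both quantities are invariant under changes of location and scale. We therefore take $m=0$ and $\sigma=1$.

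Let $Z$ have the standard normal law $\gamma$, and write $z=q_\gamma$. By Lemma 3.2 and the central limit theorem,
$$v_n^a(r)\longrightarrow v(r):=\max\{\Lambda(\nu,\gamma):W_p(\nu,\gamma)\le r\}. \tag{3.3}$$
Set
$$v(\infty)=\min_d\{d+\kappa\,\mathbb E(Z-d)_+\}=\int_0^1z(t/\kappa)\,dt>0,$$
$$\Delta(t)=\big(z(g(t)/\kappa)-z(t)\big)_+\mathbb 1_{\{g(t)<1\}},\qquad \bar r=\|\Delta\|_{L^p(0,1)}.$$
We call $\bar r$ the *saturation radius*. The next lemma is a quantile version, for the normal benchmark, of Theorems 3.1 and 3.2 of Boonen and Jiang (2025).

**Lemma 3.3.** *Let $p>1$. Then $\bar r$ is finite, and it is positive if and only if $g(1/\kappa)<1$. For $r\ge\bar r$ we have $v(r)=v(\infty)$. For $0<r\le\bar r$, the maximizer $\nu^*$ in (3.3) is unique. Its quantile function is $z+D$, where $0\le D\le\Delta$, $\|D\|_{L^p(0,1)}=r$, and $D=\Delta>0$ on some open interval.*

**Theorem 3.2.** *Let $p>1$, $g(1/\kappa)<1$ and $0<r\le\bar r$. If $\mu$ is normal, then $v_n(r)=v_n^a(r)$ for all $n$. For every other $\mu$ as above,*
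$$\liminf_{n\to\infty}\big(v_n^a(r)-v_n(r)\big)>0 .$$

This theorem concerns each fixed preference, loading and radius in the stated range. The total loses all trace of non-normality in the limit, but other statistics of the claims still detect a common shift of size $n^{-1/2}$.

### 3.3 A sharp bound

The function $k(x)=\mathbb E[X_1\mathbb 1_{\{X_1>x\}}]$ is a probability density. By Fubini's theorem, for Lipschitz $f$,
$$\operatorname{Cov}(X_1,f(X_1))=\int f'(x)k(x)\,dx. \tag{3.4}$$
If $k(x)\,dx=\tau\,d\mu$ for some function $\tau$, then $\tau$ is the *Stein kernel* of $\mu$ (Stein, 1986). For $p>1$, let
$$A_p=\|\tau\|_{L^p(\mu)}\in[1,\infty],$$
with $A_p=\infty$ if there is no such kernel. Let $A_1=1$ for every $\mu$. We use the convention $r/\infty=0$.

**Theorem 3.3.** *Let $\mu$ be as in Section 3.2.*

*(a) For all $p\ge1$, $g$, $\theta>0$ and $r>0$,*
$$v(r/A_p)\le\liminf_{n}v_n(r)\le\limsup_{n}v_n(r)\le v(r).$$
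*In particular, $v_n^a(r)-v_n(r)\to0$ when $p=1$.*

*(b) Let $p>1$ and $1\le A<A_p$. For $g(t)=t$ there are $\theta,r>0$ such that $\limsup_n v_n(r)<v(r/A)$.*

Thus, for each claim distribution, $A_p$ is the smallest factor by which the radius must be divided to make the aggregate problem an asymptotic lower bound for all $g$, $\theta$ and $r$. The case $p=1$ is in the spirit of the asymptotic Efron property of Denuit and Robert (2021). Here the approximation has to hold uniformly over contracts that depend on all $n$ losses.

## 4 Concrete contracts and examples

We stay in the setting of Section 3.2, with $p>1$ and $p^*=p/(p-1)$.

### 4.1 Analytical results

Split each claim $x$ into $u(x)$ and $x-u(x)$, and give each part its own aggregate deductible:
$$I(\mathbf x)=\Big(\sum_ju(x_j)-\sqrt n\,d_1\Big)_++\Big(\sum_j\big(x_j-u(x_j)\big)-\sqrt n\,d_2\Big)_+ . \tag{4.1}$$
These contracts give the following bound, in which $\operatorname{sd}$ is the standard deviation.

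**Proposition 4.1.** *Let $u$ have a uniformly continuous derivative with $0\le u'\le1$. Then*
$$\limsup_nv_n(r)\le v(0)\operatorname{sd}\big(u(X_1)\big)+v(\infty)\operatorname{sd}\big(X_1-u(X_1)\big)+Lr\|u'\|_{L^{p^*}(\mu)} .$$

**Corollary 4.1.** *(a) If $g(t)=t$ and $0<r<A_pv(\infty)$, then $\limsup_nv_n(r)<v(\infty)$.*

*(b) If $\mu$ is singular with respect to Lebesgue measure, then $v_n(r)\to v(0)$ for all $g,\theta,r$.*

### 4.2 Gamma claims

Let $X_1=(G-\alpha)/\sqrt\alpha$, where $G$ is gamma distributed with shape $\alpha$ and scale 1. Then $\tau=G/\alpha$ and $A_2=\sqrt{1+1/\alpha}$.

Take $p=2$ and $g(t)=t$. The stop-loss contract with deductible $\sqrt n\,z(1/\kappa)$ is asymptotically optimal among aggregate contracts whenever $r\ge\bar r$. Among all contracts, it is asymptotically optimal if $r\ge A_2\bar r$, by Theorem 3.3. It is beaten by a contract (4.1) if $\bar r\le r<A_2v(\infty)$.

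For example, let $\theta=1$. Then $v(\infty)=\sqrt{2/\pi}$, and $\bar r$ is the $W_2$ distance between the laws of $Z$ and $|Z|$, which is at most $\sqrt2$. For $\alpha=1/15$, the aggregate problem recommends the stop-loss contract throughout $1.42\le r\le3.19$. On this whole range, the contract is suboptimal by an amount of order $\sqrt n$.

### 4.3 Discrete claims

Corollary 4.1(b) covers fixed benefits and any fixed empirical distribution. If $g(1/\kappa)<1$ and $r>0$, aggregate contracts carry the limiting ambiguity charge
$$v(r)-v(0)>0,$$
by Lemma 3.3. Contracts of the form (4.1) remove all of it in the limit. This extreme case relies on the insurer pricing with a model under which small shifts are easy to recognize. Theorem 3.2 shows that a positive gain remains for every smooth non-normal distribution when $r\le\bar r$.

## 5 Concluding remarks and future research

Under Wasserstein ambiguity, writing the contract on the total is a real restriction. For $p=1$, it is harmless under Efron monotonicity and asymptotically harmless for i.i.d. losses with finite variance. For $p>1$, it has a first-order cost in non-normal i.i.d. portfolios at radii up to saturation.

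We have not determined the optimal multivariate contract, nor shown that $v_n(r)$ converges for every $\mu$ when $p>1$. Other open directions are non-Lipschitz distortion functions and benchmarks that differ from the pricing measure.

## A Classical results

**A.1 (Fan, 1953).** Let $\Xi_1$ be a compact convex subset of a Hausdorff topological vector space, and let $\Xi_2$ be convex. Suppose that $H:\Xi_1\times\Xi_2\to\mathbb R$ is concave and upper semicontinuous in its first argument and convex in its second. Then $\max_{\Xi_1}\inf_{\Xi_2}H=\inf_{\Xi_2}\sup_{\Xi_1}H$.

**A.2 (Strassen, 1965).** Write $P\le_{st}P'$ if $P(U)\le P'(U)$ for every open upper set $U\subset\mathbb R^n$. This holds if and only if there is a coupling $(\mathbf A,\mathbf B)$ of $P$ and $P'$ with $\mathbf A\le\mathbf B$. The order is preserved by weak limits.

**A.3 (Villani, 2009, Chapters 4 and 6; Ambrosio et al., 2008, Chapter 6).** For measures with finite $p$-th moments, optimal couplings exist. Closed $W_p$ balls over $\mathbb R^n$ are weakly compact. The cost $W_p^p$ is jointly convex, also under integral mixtures. On $\mathbb R$, the comonotonic coupling is optimal, and it is the only optimal coupling if $p>1$.

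**A.4 (Ambrosio et al., 2008, Theorem 8.3.1).** Let $p>1$. Suppose that a weakly continuous curve of probability measures with finite $p$-th moments solves $\partial_t\mu_t+\partial_x(b_t\mu_t)=0$ in the sense of distributions. Then $W_p(\mu_0,\mu_d)\le\int_0^d\|b_t\|_{L^p(\mu_t)}\,dt$.

**A.5 (Efron, 1965).** A vector of independent random variables with log-concave densities is stochastically increasing in its total.

**A.6 (Darmois–Skitovich; Kagan et al., 1973, Chapter 3).** Let $X_1,\dots,X_n$ be independent. If $\sum a_jX_j$ and $\sum b_jX_j$ are independent, then every $X_j$ with $a_jb_j\ne0$ is normal, possibly degenerate.

## B Proofs of the main results

We use repeatedly that convergence in law, together with uniform integrability, implies convergence in $W_1$. By (2.1), it then implies convergence of $\rho$.

### Proof of Lemma 3.1

Let $\mathcal I^b$ be the convex set of $I\in\mathcal I_n$ whose retention $R=s-I$ is bounded above. Such an $R$ is continuous, and $\rho^P(R)=\inf_l\rho^P(R\vee(-l))$. Each term is weakly continuous in $P$, so $J(I,\cdot)$ is upper semicontinuous on $\mathcal P_r$. It is concave because $g$ is concave, and $J$ is convex in $I$. By A.1 and A.3, some $P^*\in\mathcal P_r$ satisfies
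$$\inf_{\mathcal I^b}J(I,P^*)=\inf_{\mathcal I^b}\sup_{\mathcal P_r}J(I,P)\ge V(r).$$
For $I\in\mathcal I_n$, the contracts $I\vee(s-l)$ belong to $\mathcal I^b$ and converge to $I$ in $L^1(P^*)$ and $L^1(\mathbb Q)$ as $l\to\infty$. The left side therefore equals $\inf_{\mathcal I_n}J(I,P^*)$, which is at most $V(r)$. □

### Proof of Lemma 3.2

Comonotonic additivity gives $\rho^\nu(X-i(X))=\rho^\nu(X)-\rho^\nu(i(X))$. Also,
$$\rho^\nu(i(X))=i(-\infty)+\int g(S_\nu)\,i'\,dx,\qquad \int i\,d\nu_0=i(-\infty)+\int S_{\nu_0}\,i'\,dx.$$
This proves (3.1). The minimum is attained by $i(-\infty)=0$ and $i'=\mathbb 1_{\{g(S_\nu)>\kappa S_{\nu_0}\}}$. This choice is admissible because $\kappa S_{\nu_0}>1$ near $-\infty$, and it gives the first line of (3.2).

That line is the mean of the distribution with survival function $g(S_\nu)\wedge\kappa S_{\nu_0}$. At a level $g(t)<1$, its decreasing quantile function equals $q_\nu(t)\wedge q_{\nu_0}(g(t)/\kappa)$. This gives the second line.

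The map $s$ is 1-Lipschitz. Conversely, a perturbation $Y$ of the total lifts to $\mathbf X+(Y-X)\mathbf 1/n$ at the same cost. Thus $s$ maps $\mathcal P_r$ onto the ball of radius $r$ around $\nu_0$. Lemma 3.1 with $n=1$ now gives the formula for $V^a$.

The first line of (3.2) shows that $\Lambda$ is Lipschitz. Finally, let $T$ be uniform on $(0,1)$. When $\nu_0$ is replaced by $\nu_0'$, replace $\nu$ by the law of $(q_{\nu_0'}+q_\nu-q_{\nu_0})(T)$. This law lies in the new ball and is within $W_1(\nu_0,\nu_0')$ of $\nu$ in $W_1$. Hence $V^a(r)$ is Lipschitz in $\nu_0$. □

### A perturbation lemma

We need the following form of the usual sensitivity formula for distortion risk measures.

**Lemma B.1.** *Let $T$ be uniform on $(0,1)$, and let $Y=y(T)$ be integrable. Suppose that $y$ is decreasing on $(0,1)$ and strictly decreasing on an open interval $B$. If $H$ is bounded and vanishes outside $\{T\in B\}$, then*
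$$\rho(Y-\eta H)\le\rho(Y)-\eta\,\mathbb E[Hg'(T)]+o(\eta)\qquad(\eta\downarrow0).$$

*Proof.* Define a finite measure on $(0,1]$ by $\omega((t,1])=g'(t)$. Then $\rho(Y)=\int\!\int_0^wq_Y(t)\,dt\,\omega(dw)$. For $w<1$, the inner integral equals $\min_c\{wc+\mathbb E(Y-c)_+\}$, with minimizer $y(w)$ (Rockafellar and Uryasev, 2002). Hence
$$\int_0^w(q_{Y-\eta H}-q_Y)\,dt\le\mathbb E\big[(Y-\eta H-y(w))_+-(Y-y(w))_+\big].$$
On $\{H\ne0\}$, the sign of $Y-y(w)$ is that of $w-T$. The right side divided by $\eta$ therefore converges boundedly to $-\mathbb E[H\mathbb 1_{\{T<w\}}]$. For $w=1$, the left side equals $-\eta\,\mathbb EH$. Integrating against $\omega$ proves the claim. □

### Proof of Theorem 3.1

The implication 1 ⇒ 2 is immediate.

**3 ⇒ 1.** We first construct conditional laws $\mathbb Q_x$ of $\mathbf X$ given $X=x$, defined for all real $x$ and carried by $\{s=x\}$, such that
$$\mathbb Q_x\le_{st}\mathbb Q_y\quad\text{and}\quad W_p(\mathbb Q_x,\mathbb Q_y)=y-x\qquad(x\le y). \tag{B.1}$$
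The distance condition is the one that defines metric measure foliations (Galaz-García et al., 2018). For $p>1$, take the law of $\mathbf X^\circ+x\mathbf 1/n$.

For $p=1$, consider the countably many functions $(1-l\operatorname{dist}(\cdot,C))_+$, where $l\in\mathbb N$ and $C$ is a finite union of closed upper orthants with rational corners. They are bounded, continuous and increasing. They determine $\le_{st}$, since every open upper set is an increasing union of such sets $C$.

Hence there is a set $G$ of full $\nu_0$-measure on which the conditional laws are ordered, have finite means and are carried by $\{s=x\}$. An ordered coupling of $\mathbb Q_x$ and $\mathbb Q_y$ has cost exactly $y-x$, so (B.1) holds on $G$. Extend the family to $\overline G$ by completeness in $W_1$. Across each bounded gap of $\overline G$, interpolate linearly along an ordered coupling of the two endpoint laws. On unbounded gaps, translate in the direction $\mathbf 1/n$. The extended family is ordered, so it satisfies (B.1).

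Given $I\in\mathcal I_n$, set $i(x)=\int I\,d\mathbb Q_x$. By (B.1) and A.2, $i\in\mathcal I_1$. The contracts $i\circ s$ and $I$ have the same premium.

Let $W_p(\nu,\nu_0)\le r$, and put $P=\int\mathbb Q_x\,\nu(dx)$. By (B.1) and the convexity in A.3, $P\in\mathcal P_r$. Since $\mathbb E^P[X-I(\mathbf X)\mid X]=X-i(X)$, inequality (2.1) gives $J(I,P)\ge J_1(i,\nu)$. Taking the supremum over $\nu$ and then the infimum over $I$ yields $V(r)\ge V^a(r)$.

**2 ⇒ 3.** *Step 1: a test problem.* Fix $0<a<b<c<1$. Write $x_t=q_{\nu_0}(t)$, so that $x_c<x_b<x_a$ and $S_{\nu_0}(x_t)=t$. Put
$$\kappa=1/b,\qquad\lambda=\frac{c-a}{b-a}>1.$$
Let $g$ have slope $\kappa$ on $(0,a)$, slope $\kappa/\lambda$ on $(a,c)$ and slope zero on $(c,1)$. Then $g(c)=1$, and $g$ defines a convex GlueVaR.

Let $\tilde\nu$ agree with $\nu_0$ outside $(x_c,x_a)$, vanish on $(x_c,x_b]$, and equal $\lambda\nu_0$ on $(x_b,x_a)$. This is the saturated worst case of Boonen and Jiang (2025, Theorem 3.1) for these parameters. Direct calculation gives
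$$g(S_{\tilde\nu})=1\wedge\kappa S_{\nu_0},\qquad q_{\tilde\nu}\ge q_{\nu_0},\qquad q_{\tilde\nu}=q_{\nu_0}\ \text{ on }(c,1). \tag{B.2}$$
Choose $r=W_p(\tilde\nu,\nu_0)>0$. By (3.2), $\tilde\nu$ maximizes $\Lambda(\cdot,\nu_0)$ over all distributions. Statement 2 thus gives $V(r)=V^a(r)=\Lambda(\tilde\nu,\nu_0)$.

*Step 2: the total under $P^*$.* Take $P^*$ from Lemma 3.1, and let $\nu$ be the law of its total. Then $\Lambda(\nu,\nu_0)\ge V(r)$, which forces $g(S_\nu)\ge g(S_{\tilde\nu})$. Hence $q_\nu\ge q_{\tilde\nu}$ on $(0,c)$, and
$$r^p\ge\int_0^1|q_\nu-q_{\nu_0}|^p\,dt\ge\int_0^c(q_{\tilde\nu}-q_{\nu_0})^p\,dt=r^p.$$
It follows that $\nu=\tilde\nu$.

*Step 3: the losses under $P^*$.* Let $\mathcal H=\{x_b<s<x_a\}$ and $i(x)=\frac12(x-x_b)_+$. By (3.1) and (B.2), $J(i\circ s,P^*)=V(r)$. For $\psi\in C_c^\infty(\mathcal H)$, the contract $i\circ s+\eta\psi$ belongs to $\mathcal I_n$ when $\eta$ is small.

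Under $P^*$, the variable $T=S_{\tilde\nu}(X)$ is uniform, and $\{\mathbf X\in\mathcal H\}=\{a<T<c\}$ almost surely. Lemma B.1 gives
$$V(r)\le J(i\circ s+\eta\psi,P^*)\le V(r)+\eta\kappa\Big(\int\psi\,d\mathbb Q-\frac1\lambda\int\psi\,dP^*\Big)+o(\eta).$$
Using both $\psi$ and $-\psi$, we obtain
$$P^*=\lambda\mathbb Q\quad\text{on }\mathcal H. \tag{B.3}$$

*Step 4: the coupling.* Let $(\mathbf X,\mathbf Y)$ be an optimal coupling of $\mathbb Q$ and $P^*$, and let $Y=s(\mathbf Y)$. Then
$$r^p\ge\mathbb E\|\mathbf Y-\mathbf X\|^p\ge\mathbb E|Y-X|^p\ge r^p.$$
If $p>1$, equality implies that $\mathbf Y^\circ=\mathbf X^\circ$ and that $(X,Y)$ is comonotonic. If $p=1$, then (B.2) gives $r=\mathbb E\sum_j(Y_j-X_j)$, so $\mathbf Y\ge\mathbf X$. In both cases $Y\ge X$.

The survival functions of $X$ and $Y$ agree at $x_c$ and at $x_a$. Consequently, almost surely,
$$\{x_c<X\le x_a\}=\{x_c<Y\le x_a\}=\{\mathbf Y\in\mathcal H\}. \tag{B.4}$$

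*Step 5: conclusion.* Let $\phi$ be bounded and continuous. Assume that it is increasing if $p=1$, and a function of $\mathbf x^\circ$ if $p>1$. By Step 4, $\phi(\mathbf Y)\ge\phi(\mathbf X)$. Put $\bar\phi(t)=\mathbb E^{\mathbb Q}[\phi(\mathbf X)\mid S_{\nu_0}(X)=t]$. Integrating over the event (B.4) and using (B.3) gives
$$\frac1{b-a}\int_a^b\bar\phi\,dt\ge\frac1{c-a}\int_a^c\bar\phi\,dt .$$
Since $a<b<c$ were arbitrary, the primitive of $\bar\phi$ is concave. Thus $\bar\phi$ has a decreasing version, which is statement 3 for $p=1$. For $p>1$, the same holds for $-\phi$. Hence $\bar\phi$ is almost everywhere constant, and $\mathbf X^\circ$ is independent of $X$. □

### Proof of Corollary 3.1

Part (a) follows from Theorem 3.1 and A.5. For (b), independence of $X$ and $X_1-X/n$ makes all $X_j$ normal, by A.6. For independent normal losses, $X$ and $\mathbf X^\circ$ are independent exactly when
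$$\operatorname{Cov}(X,X_j-X/n)=\operatorname{Var}(X_j)-\operatorname{Var}(X)/n=0$$
for every $j$. □

### Proof of Lemma 3.3

Since $g(t)\ge t$, we have $\Delta(t)\le z(t/\kappa)-z(t)$. This bound belongs to $L^p(0,1)$. It tends to zero as $t\downarrow0$, because the normal hazard rate tends to infinity. By concavity, the set $\{\Delta>0\}=\{t:g(t)<1\wedge\kappa t\}$ is an interval $(t_1,t_0)$, and it is nonempty exactly when $g(1/\kappa)<1$.

Put $\delta(t)=z(g(t)/\kappa)-z(t)$. If $q_\nu=z+D_0$, then (3.2) reads
$$\Lambda(\nu,\gamma)=\rho(Z)+\int_0^1(D_0\wedge\delta)\,g'\,dt .$$
This is at most $v(\infty)$. Equality holds exactly when $D_0\ge\delta$ almost everywhere on $\{g'>0\}=\{g<1\}$. Among such functions, $\Delta$ is the unique one of least $L^p$ norm. Since $z+\Delta$ is decreasing, it is a quantile function up to a null set. This settles $r\ge\bar r$, with $D=\Delta$ when $r=\bar r$.

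For $0<r<\bar r$, choose $c>0$ so that $D=\Delta\wedge(cg')^{1/(p-1)}$ has norm $r$. The function $z+D$ is decreasing, being a minimum of two decreasing functions. For each $t$, the number $D(t)$ is the unique maximizer of
$$d\mapsto cg'(t)\,(d\wedge\delta(t))-|d|^p/p .$$
Integration shows that $D$ is the unique optimizer subject to $\|D_0\|_p\le r$.

Finally, $\Delta(t)\to0$ as $t\downarrow t_1$. This follows from continuity if $t_1>0$, and from the first paragraph if $t_1=0$. Since $g'$ is bounded away from zero near $t_1$, we have $D=\Delta>0$ immediately to the right of $t_1$. □

### Proof of Theorem 3.2

The normal case follows from Corollary 3.1. Let $\mu$ be non-normal. By (3.3), it suffices to derive a contradiction from the assumption that $v_n(r)\to v(r)$ along a subsequence. We pass to further subsequences without comment.

*Step 1: a statistic that detects a common shift.* There is $f\in C_c^\infty(\mathbb R)$ with
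$$c:=\mathbb E[f'(X_1)-X_1f(X_1)]\ne0.$$
Otherwise $\mu'=-x\mu$ in the sense of distributions, and $\mu$ would be normal. This is Stein's characterization. Define
$$\psi(x)=c^{-1}\big(f(x)-\mathbb Ef(X_1)-x\,\mathbb E[X_1f(X_1)]\big).$$
Then $\psi'$ and $\psi''$ are bounded, and
$$\mathbb E\psi(X_1)=\mathbb E[X_1\psi(X_1)]=0,\qquad\mathbb E\psi'(X_1)=1 .$$

*Step 2: the limiting perturbation of the total.* Let $P_n^*$ be given by Lemma 3.1 for the radius $r\sqrt n$. Let $(\mathbf X,\mathbf Y)$ be an optimal coupling of $\mathbb Q$ and $P_n^*$. Set
$$\xi_j=\sqrt n\,(Y_j-X_j),\quad D_n=\frac1n\sum_j\xi_j,\quad Z_n=\frac{X}{\sqrt n},\quad N_n=\frac1{\sqrt n}\sum_j\psi(X_j).$$
The radius constraint gives
$$\mathbb E|D_n|^p\le\frac1n\sum_j\mathbb E|\xi_j|^p\le r^p. \tag{B.5}$$
Hence $(Z_n,N_n,D_n)$ converges in law to some $(Z,N,D_\infty)$, and its coordinates are uniformly integrable. By the central limit theorem, $N$ is a centered, possibly degenerate, normal variable independent of $Z$.

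The total under $P_n^*$ is $\sqrt n(Z_n+D_n)$. Lemmas 3.1 and 3.2 give
$$\Lambda\big(\operatorname{law}(Z_n+D_n),\operatorname{law}(Z_n)\big)\ge v_n(r).$$
In the limit, $\Lambda(\operatorname{law}(Z+D_\infty),\gamma)\ge v(r)$ and $\mathbb E|D_\infty|^p\le r^p$. By Lemma 3.3, $Z^*:=Z+D_\infty$ has law $\nu^*$, and $W_p(\nu^*,\gamma)=r$. The coupling $(Z,Z^*)$ is therefore optimal, and hence comonotonic. With $T=S_\gamma(Z)$, this means
$$D_\infty=D(T),\qquad\mathbb E|D_\infty|^p=r^p .$$

*Step 3: all losses move by nearly the same amount.* Fatou's lemma and (B.5) give $\mathbb E|D_n|^p\to r^p$. Regard $\xi$ and $D_n$ as elements of $L^p$ on the product of the sample space with $\{1,\dots,n\}$, the latter carrying the uniform measure. Both have norm at most $r$.

Averaging over $j$ is a contraction that maps $(\xi+D_n)/2$ to $D_n$. The norm of this midpoint therefore tends to $r$. Uniform convexity of $L^p$, whose modulus can be chosen to depend only on $p$, yields
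$$\frac1n\sum_j\mathbb E|\xi_j-D_n|^p\longrightarrow0 .$$
Let $N_n^*=n^{-1/2}\sum_j\psi(Y_j)$. Replacing $Y_j$ by $X_j+D_n/\sqrt n$ and applying Taylor's formula gives
$$\Big|N_n^*-N_n-\frac{D_n}n\sum_j\psi'(X_j)\Big|\le\frac{\|\psi'\|_\infty}n\sum_j|\xi_j-D_n|+\frac{\|\psi''\|_\infty D_n^2}{2\sqrt n}.$$
By the law of large numbers, $N_n^*-N_n-D_n\to0$ in probability. Thus $(Z_n+D_n,N_n^*)$ converges in law to $(Z^*,N+D(T))$.

*Step 4: a better response to $P_n^*$.* Choose an open interval $B$, with closure inside $(0,1)$, on which $D=\Delta>0$. On $B$, the function $z+D=z(g/\kappa)$ is continuous and strictly decreasing. Its image is a bounded open interval $O$ on which $g(S_{\nu^*})=\kappa S_\gamma$. Moreover, $Z^*\in O$ exactly when $T\in B$.

Define $i\in\mathcal I_1$ by $i(-\infty)=0$, by $i'=\frac12$ on $O$, and by $i'=\mathbb 1_{\{g(S_{\nu^*})>\kappa S_\gamma\}}$ elsewhere. By (3.1),
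$$\rho(Z^*-i(Z^*))+\kappa\,\mathbb Ei(Z)=v(r).$$
Take a nonzero $\varphi\in C_c^\infty(O)$ with $\varphi\ge0$. Put $F_\eta(x,w)=i(x)+\eta\varphi(x)\tanh w$ and
$$I_n(\mathbf x)=\sqrt n\,F_\eta\Big(\frac{s(\mathbf x)}{\sqrt n},\frac1{\sqrt n}\sum_j\psi(x_j)\Big).$$
Where $s(\mathbf x)/\sqrt n\in O$, every partial derivative of $I_n$ differs from $\frac12$ by at most $\eta(\|\varphi'\|_\infty+\|\varphi\|_\infty\|\psi'\|_\infty)$. Also, $i$ is bounded away from zero on the support of $\varphi$. Hence, for all sufficiently small $\eta>0$, we have $I_n\in\mathcal I_n$ for every $n$.

Let $n\to\infty$ in $v_n(r)\le J(I_n,P_n^*)/\sqrt n$. Independence and symmetry give $\mathbb E[\varphi(Z)\tanh N]=0$, so the perturbation does not change the limiting premium. By Step 3 and Lemma B.1,
$$\begin{aligned}v(r)&\le\rho\big(Z^*-i(Z^*)-\eta\varphi(Z^*)\tanh(N+D(T))\big)+\kappa\,\mathbb Ei(Z)\\&\le v(r)-\eta\,\mathbb E\big[g'(T)\varphi(Z^*)\tanh(N+D(T))\big]+o(\eta).\end{aligned}$$
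The variable $N$ is symmetric and independent of $T$, and $\mathbb E\tanh(N+d)>0$ for $d>0$. Since $g'$ and $D$ are positive on $B$, the last expectation is positive. This is a contradiction for small $\eta$. □

### Proof of Theorem 3.3(a)

The upper bound follows from (3.3). For the lower bound, we raise the losses in a way that asymptotically preserves their conditional law given the total. The change of measure follows the argument of Le Cam's third lemma (van der Vaart, 1998, Chapter 6). The transport estimate follows the idea of Peyre (2018).

*Step 1: tilted claim distributions.* Let $h_n(x)$ be $x$ clipped to $[-n^{1/4},n^{1/4}]$, minus the $\mu$-mean of this clipped function. Then $|h_n|\le2n^{1/4}$, $\int h_n^2\,d\mu\le1$, and $h_n\to x$ in $L^2(\mu)$. For fixed $d\ge0$ and large $n$, define
$$\mu_{n,d}=(1+dh_n/\sqrt n)\,\mu,\qquad k_n(x)=\int_{(x,\infty)}h_n\,d\mu .$$
Both $h_n$ and $x-h_n$ are increasing, so Chebyshev's covariance inequality gives $0\le k_n\le k$. Since $S_{\mu_{n,d}}=S_\mu+dk_n/\sqrt n$, we have $\mu\le_{st}\mu_{n,d}$. If $A_p<\infty$, then also
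$$\limsup_n\sqrt n\,W_p(\mu_{n,d},\mu)\le dA_p. \tag{B.6}$$
For $p=1$, this follows from $\int k_n\le1$. For $p>1$, the curve $(\mu_{n,t})_{0\le t\le d}$ solves the continuity equation with velocity
$$b_t=\frac{(k_n/k)\,\tau}{\sqrt n\,(1+th_n/\sqrt n)},$$
where $0/0=0$. We have $\|b_t\|_{L^p(\mu_{n,t})}^p\le n^{-p/2}A_p^p(1-2dn^{-1/4})^{1-p}$, so A.4 gives (B.6).

Let $U_1,\dots,U_n$ be independent uniform variables. Set
$$X_j=q_\mu(U_j),\quad X_j^d=q_{\mu_{n,d}}(U_j),\quad Z_n=\frac{s(\mathbf X)}{\sqrt n},\quad Z_n^d=\frac{s(\mathbf X^d)}{\sqrt n},\quad \hat Z_n=\frac1{\sqrt n}\sum_jh_n(X_j).$$
Then $\mathbf X^d\ge\mathbf X$, and $\hat Z_n-Z_n\to0$ in $L^2$. Also $Z_n^d-Z_n\to d$ in $L^2$. Indeed, its mean is $d\int xh_n\,d\mu\to d$, and its variance is at most $W_2^2(\mu_{n,d},\mu)$. The latter tends to zero because $d\mu_{n,d}/d\mu\to1$ uniformly.

The likelihood ratio $\mathcal L_n^d=\prod_j(1+dh_n(X_j)/\sqrt n)$ has second moment at most $e^{d^2}$. We have $\|h_n\|_\infty/\sqrt n\to0$ and $n^{-1}\sum_jh_n(X_j)^2\to1$ in probability. Expanding the logarithm therefore gives
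$$\log\mathcal L_n^d-(dZ_n-d^2/2)\longrightarrow0\quad\text{in probability}. \tag{B.7}$$

*Step 2: a limiting aggregate contract.* Choose $I_n\in\mathcal I_n$ whose worst-case value of $J/\sqrt n$ is at most $v_n(r)+1/n$. Put $K_n=I_n(\mathbf X)/\sqrt n$ and $K_n^d=I_n(\mathbf X^d)/\sqrt n$.

By (2.1), $\theta\,\mathbb EK_n\le v_n(r)+1/n$, so the means of the nonnegative variables $K_n$ are bounded. Since $I_n$ is 1-Lipschitz in each coordinate, the Efron–Stein inequality gives $\operatorname{Var}K_n\le n^{-1}\sum_j\operatorname{Var}X_j=1$. Finally,
$$0\le K_n^d-K_n\le Z_n^d-Z_n. \tag{B.8}$$
All these variables are therefore bounded in $L^2$.

Fix a subsequence along which $v_n(r)\to\ell:=\liminf_nv_n(r)$ and $(Z_n,K_n)$ converges in law to $(Z,K)$. Define $i(x)=\mathbb E[K\mid Z=x]\ge0$. For any finite set of values $d$, a further subsequence gives joint convergence of the $K_n^d$ to variables $K^d$. For bounded continuous $F$, (B.7) and uniform integrability give
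$$\mathbb EF(Z+d,K^d)=\lim_n\mathbb E[F(Z_n,K_n)\mathcal L_n^d]=\mathbb E\big[F(Z,K)e^{dZ-d^2/2}\big].$$
The density on the right depends only on $Z$, so it leaves the conditional law of the second coordinate unchanged. Hence
$$\mathbb E[K^d\mid Z]=i(Z+d). \tag{B.9}$$
By (B.8), for each $d\ge0$ we have $0\le i(x+d)-i(x)\le d$ for almost every $x$. The distributional derivative of the locally integrable function $i$ thus lies in $[0,1]$. We may therefore choose $i\in\mathcal I_1$.

*Step 3: letting the tilt depend on the total.* Let $\beta=\sum_ld_l\mathbb 1_{B_l}\ge0$, where the $B_l$ form a finite partition of $\mathbb R$ into intervals. Assume that $\beta=0$ or $\|\beta\|_{L^p(\gamma)}<r/A_p$. Define $\mathbf Y_n=\mathbf X^{d_l}$ on $\{\hat Z_n\in B_l\}$. By exchangeability,
$$n^{-p/2}\,\mathbb E\|\mathbf Y_n-\mathbf X\|^p=\sum_l\mathbb E\Big[\mathbb P(\hat Z_n\in B_l\mid U_1)\,\big|\sqrt n(X_1^{d_l}-X_1)\big|^p\Big].$$
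The first claim contributes at most $2n^{-1/4}$ in absolute value to $\hat Z_n$. The conditional probabilities therefore converge to $\gamma(B_l)$ uniformly in $U_1$. By (B.6), the law of $\mathbf Y_n$ belongs to $\mathcal P_{r\sqrt n}$ for large $n$. For $\beta=0$, this is trivial.

The retained loss at $\mathbf Y_n$, divided by $\sqrt n$, is bounded in $L^2$. Along a further subsequence, it converges in law to
$$\sum_l\mathbb 1_{B_l}(Z)\,(Z+d_l-K^{d_l}).$$
Conditioning on $Z$ and using (2.1) and (B.9), we obtain
$$\ell\ge\rho\big(Z+\beta(Z)-i(Z+\beta(Z))\big)+\kappa\,\mathbb Ei(Z). \tag{B.10}$$
By density of step functions and (2.1), this holds for every $\beta\ge0$ with $\|\beta\|_{L^p(\gamma)}\le r/A_p$. It then holds without the sign restriction, because replacing $\beta$ by $\beta_+$ can only raise the right side.

Every $\nu$ with $W_p(\nu,\gamma)\le r/A_p$ is the law of $Z+\beta(Z)$ for such a $\beta$. The right side of (B.10) is then at least $\Lambda(\nu,\gamma)$. Hence $\ell\ge v(r/A_p)$. □

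### Proof of Proposition 4.1

We may assume that $\mathbb Eu(X_1)=0$. Put $U(\mathbf x)=\sum_ju(x_j)$, $\sigma_1=\operatorname{sd}(u(X_1))$ and $\sigma_2=\operatorname{sd}(X_1-u(X_1))$. Both $U$ and $s-U$ are increasing, so the contract (4.1) belongs to $\mathcal I_n$. Its retention is at most $(U\wedge\sqrt nd_1)+\sqrt nd_2$.

Let $w\le1$ be the modulus of continuity of $u'$. Couple any $P\in\mathcal P_{r\sqrt n}$ optimally with $\mathbb Q$, and let $\xi_j=\sqrt n(Y_j-X_j)$, so that $n^{-1}\sum_j\mathbb E|\xi_j|^p\le r^p$. Hölder's inequality and a split at $|\xi_j|=n^{1/4}$ give
$$\begin{aligned}\frac{\mathbb E|U(\mathbf Y)-U(\mathbf X)|}{\sqrt n}&\le\frac1n\sum_j\mathbb E\Big[|\xi_j|\big(u'(X_j)+w(|\xi_j|/\sqrt n)\big)\Big]\\&\le r\|u'\|_{L^{p^*}(\mu)}+r\,w(n^{-1/4})+r^pn^{-(p-1)/4}.\end{aligned}$$
This bound is uniform in $P$. By (2.1) and the central limit theorem,
$$\begin{aligned}\limsup_nv_n(r)\le{}&\big[\rho(\sigma_1Z\wedge d_1)+\kappa\,\mathbb E(\sigma_1Z-d_1)_+\big]\\&+\big[d_2+\kappa\,\mathbb E(\sigma_2Z-d_2)_+\big]+Lr\|u'\|_{L^{p^*}(\mu)}.\end{aligned}$$
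The infimum of the second bracket is $\sigma_2v(\infty)$. Since $g(t)/t$ is decreasing, the set $\{g(S_\gamma)>\kappa S_\gamma\}$ is empty or an upper half-line. By (3.1), the infimum of the first bracket is therefore $\sigma_1v(0)$. □

### Proof of Corollary 4.1

(a) Put $C=r/v(\infty)<A_p$. There is a nonnegative $\phi\in C_c(\mathbb R)$ with $\int\phi k\,dx>C\|\phi\|_{L^{p^*}(\mu)}$. Otherwise $\phi\mapsto\int\phi k\,dx$ would extend to a functional of norm at most $C$ on $L^{p^*}(\mu)$. Duality would then give a Stein kernel with $\|\tau\|_{L^p(\mu)}\le C$.

Apply Proposition 4.1 with $u'=\eta\phi$ and small $\eta>0$. Here $v(0)=0$ and $L=1$. By (3.4), the bound equals
$$v(\infty)-\eta\Big(v(\infty)\int\phi k\,dx-r\|\phi\|_{L^{p^*}(\mu)}\Big)+O(\eta^2),$$
which is less than $v(\infty)$ for small $\eta$.

(b) Given $\eta>0$, choose a compact Lebesgue-null set of $\mu$-measure greater than $1-\eta$. Choose $\phi\in C_c(\mathbb R)$ that equals 1 on this set and satisfies $0\le\phi\le1$ and $\int\phi\,dx<\eta$. For $u'=1-\phi$,
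$$\operatorname{sd}(u(X_1))\le1,\qquad\operatorname{sd}(X_1-u(X_1))\le\eta,\qquad\|u'\|_{L^{p^*}(\mu)}\le\eta^{1/p^*}.$$
Since $v(0)\ge0$, letting $\eta\downarrow0$ in Proposition 4.1 gives $\limsup_nv_n(r)\le v(0)$. Theorem 3.3(a) gives $\liminf_nv_n(r)\ge v(0)$. □

### Proof of Theorem 3.3(b)

For $g(t)=t$, we have $\Delta(t)=z(t/\kappa)-z(t)$ and $v(\infty)\ge z(1/\kappa)$. The normal hazard rate at $x>0$ exceeds $x$. Hence, for $\kappa>2$,
$$0\le z(t/\kappa)-z(1/\kappa)\le\frac{\log(1/t)}{z(1/\kappa)} .$$
As $\kappa\to\infty$, it follows that $\bar r\le z(1/\kappa)+O(1)$, and so $\limsup\bar r/v(\infty)\le1$.

Since $A<A_p$, we can choose $\kappa$ so large that $r:=A\bar r<A_pv(\infty)$. Corollary 4.1(a) and Lemma 3.3 then give
$$\limsup_nv_n(r)<v(\infty)=v(\bar r)=v(r/A).\qquad\square$$
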